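# Decentralized Optimization With Optimal Resilience to Local Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks how accurately a network of $p$ nodes can minimize the sum of its local functions after an adversary has replaced $b$ of them. Suppose that the sum is $\nu$-strongly convex, that all local gradients lie within $\kappa$ of one another, and that attacked nodes carry weight at most $\epsilon<1/2$ in each neighborhood. The error bound of Mao, Data, Diggavi, and Tabuada is then at least $p\epsilon(3-4\epsilon)(1-2\epsilon)^{-2}\kappa/\nu$. We reduce it to $2b\kappa/\nu$, up to an arbitrarily small tolerance, and show that the constant 2 is optimal. Our algorithm needs similarity only between adjacent nodes and converges at an accelerated rate. When $\kappa$ is unknown and $\epsilon\le1/3$, the optimal error is $(\epsilon p+b)\kappa/\nu$. When the attacked minority can be placed anywhere, we determine the optimal error on every network within a factor of 3. The same limiting errors hold under the Polyak–Łojasiewicz inequality.**

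***Index Terms*—Data poisoning, decentralized optimization, inexact gradients, minimax error.**

## I. Introduction

Consider nodes that cooperate over a network to minimize the sum of their local functions. A data poisoning attack replaces some of these functions but leaves the nodes' programs intact. The original minimizer is then generally unrecoverable, and the question is how close to it the nodes can come.

Mao, Data, Diggavi, and Tabuada [1] called this the resilient decentralized global optimization (RDGO) problem and proposed resilient averaging gradient descent (RAGD). Let the sum be $L$-smooth and $\nu$-strongly convex, and put $K=L/\nu$. Their main result [1, Th. 1] bounds the error by a transient proportional to $(1-1/K)^{t/2}$ plus a constant that is at least

$$
\frac{p\,\epsilon(3-4\epsilon)}{(1-2\epsilon)^2}\cdot\frac{\kappa}{\nu}. \tag{1}
$$

Here $\kappa$ bounds the gradient dissimilarity of every pair of nodes, however far apart. The quantity (1) diverges as $\epsilon\to1/2$ and remains positive when no node is attacked.

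### A. Existing Work

The other closely related results fall into three classes.

**Class one: Server-based methods.** For Byzantine workers, errors of optimal order are known in terms of the variance of the honest gradients [2], [3]. These orders remain optimal under data poisoning [4]. They scale with the square root of the attacked fraction. Under a diameter bound, minimum diameter averaging estimates the honest mean within $2b\kappa/(p-b)$ by searching over subsets [5]. These works target the honest objective, whereas the RDGO objective also contains the functions that were overwritten.

**Class two: Decentralized methods.** Robust gossip tolerates Byzantine nodes under spectral conditions on the graph [6], [7]. For label poisoning, Peng et al. [8] show that plain averaging has an error governed by the global attacked fraction, provided that poisoned gradients stay within a bounded distance of the true gradient. As in class one, heterogeneity is measured over the whole network.

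**Class three: Acceleration with inexact gradients.** With gradient errors of norm at most $\Delta$, accelerated methods can reach distance $O(\Delta/\nu)$ from the minimizer [9]–[12]. The related $\ell_2$ gain is studied in [13]. For an exact minimax result we need the bound $\Delta/\nu$ with constant one.

### B. Our Contributions

We propose the repaired-gradient momentum (RGM) algorithm, which can use any of three filters.

1) The self-check (SC) filter gives error $2b\kappa/\nu$ for every $\epsilon<1/2$, where $b$ is the actual number of attacked nodes. It uses $\kappa$, but neither $b$ nor $\epsilon$. Only adjacent nodes need to be similar. A matching lower bound holds even under the assumptions of [1].

2) The scale-free shrinkage (SFS) filter uses $\epsilon$ but not $\kappa$, like the filter of [1]. Its error is below (1) for every $\epsilon$. For $\epsilon\le1/3$ the error is $(\epsilon p+b)\kappa/\nu$, which is optimal when $\kappa$ is unknown.

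3) The conflict matching (CM) filter allows any placement of $b<p/2$ attacked nodes. Its error is within a factor of 3 of a lower bound on every network. Both bounds involve an isoperimetric quantity $\Phi$, defined in (2).

4) Under strong convexity, these errors are approached with contraction factor $1-1/(\sqrt K+1)$ per gradient evaluation.

**TABLE I.** Limiting error bounds, in units of $\kappa/\nu$

| | RAGD [1] | RGM with SC | RGM with SFS | RGM with CM |
|---|---|---|---|---|
| Similar pairs | All | Adjacent | Within a neighborhood | Adjacent |
| Attack constraint | Local | Local | Local | $b<p/2$ |
| Filter parameter | $\epsilon$ | $\kappa$ | $\epsilon$ | $\kappa$ |
| Error bound | At least $\frac{p\epsilon(3-4\epsilon)}{(1-2\epsilon)^2}$ | $2b$ | $\epsilon p+b$ if $\epsilon\le\frac13$, else $\epsilon p+2b$ | $3\Phi(2b)$ |
| Lower bound (Theorem 2) | $\epsilon p+b$ | $2b$ | $\epsilon p+b$ | $\Phi(2b)$ |

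Several ingredients come from earlier work. The two-loop architecture and the reduction to inexact gradients follow [1]. The majority test in SC appears in naive pruning [14] and FriendlyCore [15]. SFS starts from neighborhood radii of the kind used in [16]. CM adapts the removal of Lipschitz violations by vertex covers and matchings [17], [18]. The momentum step is a retuning of the triple momentum method [19], analyzed with a noise-dependent version of the potential in [20]. The lower bounds use the standard indistinguishability argument, as in [2].

### C. Article Organization

Section II states the model. Sections III and IV describe the algorithm and its filters. Section V contains the upper and lower bounds, Section VI evaluates them on an example, and Section VII lists the remaining gaps. The proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal D(x,H)$ for the distance from a point $x$ to a set $H$. For a family $v=(v_1,\dots,v_p)$, its mean is $\bar v$ and its diameter is $\Gamma(v)=\max_{i,j}\|v_i-v_j\|$.

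The node set is $S=\{1,\dots,p\}$. The weight $a_{ij}$ is positive if $j$ receives messages from $i$, and zero otherwise. Let $A=(a_{ij})$ and $\mathcal N_j=\{i:a_{ij}>0\}$. Two nodes are adjacent if either receives from the other, and $d$ is the hop distance in the resulting undirected graph. For $0\le k<p$, define

$$
\Phi(k)=\max_{T\subset S,\ |T|\le k}\ \sum_{i\in T}d(i,S\setminus T). \tag{2}
$$

For example, $\Phi(k)=k$ if every node is adjacent to at least $k$ others, and $\Phi(k)=k(k+1)/2$ on a path.

### B. Problem Formulation

*Definition 1 (RDGO problem [1]):* Node $i$ originally holds a differentiable function $f_i:\mathbb R^n\to\mathbb R$. After an attack, every node must approximate a minimizer of $f=\sum_{i\in S}f_i$ by local computation and communication along links.

The set $S^*$ of minimizers is assumed nonempty, and $f^*$ is the minimum value. A unique minimizer is denoted by $x^*$.

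### C. Attack Model

Before the algorithm starts, an omniscient adversary chooses a set $S_b$ of $b$ nodes. It replaces each of their functions by an arbitrary differentiable function $\tilde f_i$. For the good nodes $S_g=S\setminus S_b$ we put $\tilde f_i=f_i$. As in [1], every node follows the protocol.

### D. Assumptions

*Assumption 1:* The network is strongly connected, and $A$ is doubly stochastic with positive diagonal. Each node knows its incoming weights.

*Assumption 2:* For some $0<\epsilon<1/2$,

$$
\delta_j:=\sum_{i\in S_b}a_{ij}\le\epsilon\qquad\forall j\in S. \tag{3}
$$

Under these two assumptions, $b=\sum_j\delta_j\le\epsilon p$.

*Assumption 3:* For some $\kappa>0$ and all adjacent nodes $i,h$,

$$
\|\nabla f_i(x)-\nabla f_h(x)\|\le\kappa\qquad\forall x\in\mathbb R^n. \tag{4}
$$

*Assumption 3′:* Inequality (4) holds whenever $i,h\in\mathcal N_j$ for some $j$.

In [1], (4) is required for all pairs of nodes. That condition implies Assumption 3′, which implies Assumption 3. The all-pairs constant can exceed the constant in Assumption 3 by a factor equal to the diameter of the graph.

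*Assumption 4:* The function $f$ is $L$-smooth and $\nu$-strongly convex, and every $f_i$ is $L_1$-smooth.

*Assumption 5:* The function $f$ is $L$-smooth, every $f_i$ is $L_1$-smooth, and the Polyak–Łojasiewicz (PL) inequality $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ holds for all $x$, with $\mu>0$.

Enlarging $L$ and $L_1$ if necessary, we take $\nu,\mu\le L\le pL_1$.

## III. RGM Algorithm

In each iteration, a node filters the gradients, takes a gradient step, averages the result with its neighbors, and updates two local variables.

**Algorithm 1: Repaired-Gradient Momentum (RGM) at node $j$.**

*Input:* a filter, $\eta>0$, $s\in(0,1]$, an integer $\tau\ge1$, and a common initial point $x_0$.

*Initialization:* $\rho=1-s$, $\gamma=s(2-s)/(2+s)$, and $y_j[0]=z_j[0]=x_0$.

For $t=0,1,\dots$:

1. Compute $X_j=\nabla\tilde f_j(y_j[t])$ and exchange gradients as the filter requires.
2. Obtain $g_j$ from the filter and set $v_j^0=y_j[t]-\eta g_j$.
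3. For $k=0,\dots,\tau-1$, set $v_j^{k+1}=\sum_{i\in\mathcal N_j}a_{ij}v_i^k$.
4. Set $z_j[t+1]=\rho z_j[t]+sv_j^\tau$.
5. Set $y_j[t+1]=\rho^2y_j[t]+\gamma\,(2z_j[t+1]+sv_j^\tau)$.

*Output:* $z_j[t]$.

Steps 4 and 5 are convex combinations, since $\rho^2+(2+s)\gamma=1$. For $s=1$ we have $y_j=z_j$, and there is no momentum. The inner loop has the following standard property.

*Lemma 1:* Under Assumption 1, the spectral norm $\sigma$ of $A-\mathbf 1\mathbf 1^T/p$ is less than 1. Step 3 preserves the mean, and $\Gamma(v^\tau)\le\sqrt p\,\sigma^\tau\,\Gamma(v^0)$.

## IV. Filtering Algorithms

In this section the iteration is fixed. Each node has a clean vector $Y_i$ and an observed vector $X_i$, with $X_i=Y_i$ for $i\in S_g$. Clean vectors of adjacent nodes are at distance at most $\kappa$.

*Definition 2:* Filter outputs $g_1,\dots,g_p$ have *loss $C$* if

$$
\Big\|\sum_jg_j-\sum_jY_j\Big\|\le C\kappa
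\quad\text{and}\quad
\max_j\|g_j-Y_j\|\le3p\kappa. \tag{5}
$$

The first inequality determines the final error. The second is used only to choose $\tau$.

### A. Algorithm Description

For $l\ge0$ and nonempty $P\subseteq\mathcal N_j$, let

$$
W_j(x,l)=\sum_{i:\,\|X_i-x\|\le l}a_{ij},
\qquad
\operatorname{avg}_j(P)=\frac{\sum_{i\in P}a_{ij}X_i}{\sum_{i\in P}a_{ij}}.
$$

A poisoned node still follows the protocol, so it can be asked to test and repair its own gradient.

**Algorithm 2: Self-Check (SC) at node $j$, with threshold $\kappa$.**

1. If $W_j(X_j,\kappa)>1/2$, output $g_j=X_j$.
2. Otherwise, output $g_j=\operatorname{avg}_j(Q)$, where $Q=\{i\in\mathcal N_j:W_j(X_i,2\kappa)>1/2\}$.

Without $\kappa$, a node cannot tell whether a distant vector is good. The next filter moves distant vectors toward a core. The displacements are chosen to limit the harm to good vectors for every possible value of $\kappa$.

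**Algorithm 3: Scale-Free Shrinkage (SFS) at node $j$, with parameter $\epsilon$.** All indices range over $\mathcal N_j$.

1. Compute $r_i=\min\{l\ge0:W_j(X_i,l)\ge1-\epsilon\}$.
2. Let $U(l)=\sum_{i:\,r_i>l}a_{ij}$ and $R=\min\{l\ge0:U(l)\le\epsilon\}$. The core is $Q=\{i:r_i\le R\}$.
3. Let $m(l)=0$ for $l\le R$, and let $m(l)=\int_R^l\frac{\epsilon}{U(l')}\,dl'$ for $R<l\le\max_ir_i$.
4. For $i\in Q$, set $X_i'=X_i$. For $i\notin Q$, set
$$
P_i=\{h\in Q:\|X_h-X_i\|\le r_i\},\qquad\theta_i=\min\{1,m(r_i)/r_i\},
$$
$$
X_i'=(1-\theta_i)X_i+\theta_i\operatorname{avg}_j(P_i).
$$
5. Output $g_j=\sum_ia_{ij}X_i'$.

The set $P_i$ is the intersection of two sets of weight at least $1-\epsilon$, so its weight is at least $1-2\epsilon>0$. The integral is a finite sum because $U$ is a step function. SC and SFS each use one exchange of gradients between neighbors and $O(k^2(n+\log k))$ operations, where $k=|\mathcal N_j|$.

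Without Assumption 2, a whole neighborhood may be poisoned. The third filter therefore relays all gradients to all nodes. This takes at most $p-1$ rounds with up to $p$ vectors per message, and the nodes must know the graph.

**Algorithm 4: Conflict Matching (CM) at node $j$, with threshold $\kappa$.**

1. Call $\{i,h\}\subseteq S$ a conflict if $\|X_i-X_h\|>\kappa\,d(i,h)$.
2. Scan the conflicts in a fixed order common to all nodes. Match a pair whenever both of its nodes are still unmatched.
3. Output $g_j=X_{\pi(j)}$, where $\pi(j)$ is an unmatched node nearest to $j$ in the distance $d$.

### B. Performance

*Lemma 2:* Under Assumptions 1 and 2, SC returns $g_j=Y_j$ at every good node, and $\|g_j-Y_j\|\le2\kappa$ at every attacked node. Hence it has loss $2b$.

*Lemma 3:* Let Assumptions 1 and 2 hold, and let the clean vectors in each $\mathcal N_j$ have diameter at most $\kappa$. Then SFS satisfies

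$$
\Big\|g_j-\sum_ia_{ij}Y_i\Big\|\le
\begin{cases}
(\epsilon+\delta_j)\kappa,&\epsilon\le1/3,\\
(\epsilon+2\delta_j)\kappa,&1/3<\epsilon<1/2.
\end{cases} \tag{6}
$$

It has loss $\epsilon p+b$ in the first case and $\epsilon p+2b$ in the second.

*Lemma 4:* Under Assumption 1, if $b<p/2$, then CM is well defined and has loss $3\Phi(2b)$.

## V. Performance of the RGM Algorithm

Let Assumption 1 hold and fix a tolerance $\omega\in(0,1]$. We consider three settings, each with its own constant $C$.

- **(a)** Assumptions 2 and 3 hold, and the nodes use SC with threshold $(1+\omega)\kappa$. Put $C=2b$.
- **(b)** Assumptions 2 and 3′ hold, and the nodes use SFS. Put $C=\epsilon p+b$ if $\epsilon\le1/3$, and $C=\epsilon p+2b$ otherwise.
- **(c)** Assumption 3 holds, $b<p/2$, and the nodes use CM with threshold $(1+\omega)\kappa$. Put $C=3\Phi(2b)$.

Choose $\tau$ so that

$$
\sigma^\tau\le\frac{\omega}{15\,p^{5/2}\,\eta L_1}. \tag{7}
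$$

This condition does not involve $\kappa$, $\epsilon$, or $b$. We first show that the nodes stay close together and that their means follow an inexact gradient method.

*Proposition 1:* In any of the three settings, let Assumption 4 or 5 hold, let $\eta\ge p/L$, and let $\tau$ satisfy (7). Then $\Gamma(y[t])$ and $\Gamma(z[t])$ are at most $r:=\omega\kappa/(pL_1)$ for all $t$. The means $y_t=\bar y[t]$ and $z_t=\bar z[t]$ satisfy

$$
\begin{aligned}
v_t&=y_t-\tfrac{\eta}{p}\,(\nabla f(y_t)+e_t),\\
z_{t+1}&=\rho z_t+sv_t,\\
y_{t+1}&=\rho^2y_t+\gamma(2z_{t+1}+sv_t),
\end{aligned} \tag{8}
$$

where $\|e_t\|\le((1+\omega)C+\omega)\kappa$.

The next result shows that momentum does not amplify these errors.

*Proposition 2:* Let $f$ be $L$-smooth and $\nu$-strongly convex. Take $\eta=p/\nu$ and $s=1/(\sqrt K+1)$, where $K=L/\nu$. If $y_0=z_0=x_0$ and the errors in (8) are arbitrary vectors of norm at most $\Delta$, then

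$$
\|z_t-x^*\|\le(\sqrt K+1)\,\rho^t\,\|x_0-x^*\|+\frac{\Delta}{\nu}.
$$

Together these propositions give the main result.

***Theorem 1:*** *In any of the settings (a)–(c), let all nodes run RGM with $\tau$ satisfying (7), and put*

$$
\xi=\big((1+\omega)C+2\omega\big)\kappa .
$$

*The following bounds hold at every node $j$ and every iteration $t$.*

*1) Under Assumption 4, with $\eta=p/\nu$ and $s=1/(\sqrt K+1)$,*

$$
\|z_j[t]-x^*\|\le(\sqrt K+1)\Big(1-\frac1{\sqrt K+1}\Big)^t\|x_0-x^*\|+\frac{\xi}{\nu}. \tag{9}
$$

*2) Under Assumption 5, with $\eta=p/L$ and $s=1$,*

$$
\mathcal D(z_j[t],S^*)\le\sqrt{\frac L\mu}\Big(1-\frac\mu L\Big)^{t/2}\mathcal D(x_0,S^*)+\frac{\xi}{\mu}. \tag{10}
$$

As $\omega\to0$, the constant $\xi$ tends to $C\kappa$, while $\tau$ grows only as $\log(1/\omega)$.

Our lower bounds apply to all algorithms, including randomized ones in which every node knows the network and all the functions $\tilde f_i$. Fix a node $j$, write $z_j[t]$ for its output, and let $E=\limsup_t\mathbb E\|z_j[t]-x^*\|$.

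***Theorem 2:*** *Fix a network satisfying Assumption 1, a dimension $n\ge1$, constants $\kappa>0$ and $0<\nu\le L$, and an algorithm. Each instance below satisfies Assumptions 4 and 5 with $\mu=\nu$. In claims 1 and 2, it also satisfies (4) for all pairs of nodes.*

*1) If $B,B'$ are disjoint sets of $b$ nodes, some instance with $S_b\in\{B,B'\}$ has $E\ge2b\kappa/\nu$.*

*2) Let $B,B'$ be disjoint sets that satisfy (3), with $|B|=b$ and $|B'|=\epsilon p$. Suppose that the algorithm is not given $\kappa$, and that it has $E=0$ whenever (3) holds and the original functions are identical. Then some instance with $S_b=B$ has $E\ge(\epsilon p+b)\kappa/\nu$.*

*3) For every $b<p/2$, some instance with at most $b$ attacked nodes satisfies Assumption 3 and has $E\ge\Phi(2b)\kappa/\nu$.*

*Remark 1 (Optimality of the error):* The constant in (a) is optimal on every network that has two disjoint sets of $b$ nodes satisfying (3). An algorithm that is not given $\kappa$ and guarantees an error proportional to $\kappa$ meets the hypothesis of claim 2. Among such algorithms, the constant in (b) is optimal for $\epsilon\le1/3$ whenever the sets in claim 2 exist. Section VI gives a sparse network with these properties. The constant in (c) is within a factor of 3 of optimal on every network. On a path, claim 3 gives $b(2b+1)\kappa/\nu$, so Assumption 2 cannot simply be dropped from (a).

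*Remark 2 (All-pairs similarity):* Suppose that (4) holds for all pairs, as in [1]. The nodes can then relay all gradients and run SC with weights $1/p$. Lemma 2 applies to this complete graph whenever $b<p/2$, and the proof of Theorem 1 uses the filter only through (5). Hence, with at most $b<p/2$ attacked nodes placed anywhere, the infimum of the worst-case limiting error is exactly $2b\kappa/\nu$ on every network satisfying Assumption 1.

*Remark 3 (Rate):* For $K>1$, any deterministic method making $t$ first-order oracle calls in dimension $2t+1$ has worst-case error at least $K^{-1/4}(1-1/\sqrt K)^t$ times the bound on the initial distance [21, Cor. 3]. The exponent in (9) therefore matches, as $K\to\infty$, the best one available to a single unattacked node. If $\nu$ is unknown, claim 2 of Theorem 1 with $\mu=\nu$ gives the same limiting error at the rate of [1].

*Remark 4 (Working domain):* As in [1], (4) is needed only on a region containing the query points $y_j[t]$. For $s=1$ these are the outputs. In general,

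$$
y_j[t+1]=\rho^2y_j[t]+\gamma\,(3z_j[t+1]-\rho z_j[t]).
$$

Since $\gamma(3+\rho)\le2(1-\rho^2)$, induction shows that in claim 1 of Theorem 1 all queries lie within $2Z$ of $x^*$, where $Z$ is the right side of (9) at $t=0$.

## VI. Numerical Illustration

The values in this section are evaluations of the proved bounds, not simulations. Place $p=120$ nodes on a circle, and let node $j$ give weight $1/12$ to each of $j,j-1,\dots,j-11$. If $12\epsilon$ is an integer, any subset of a union of $12\epsilon$ residue classes modulo 12 satisfies (3). The disjoint sets required by Theorem 2 thus exist for every $b\le\epsilon p$.

**TABLE II.** Limiting error bounds as $\omega\to0$, in units of $\kappa/\nu$

| $\epsilon$ | $b$ | RAGD, from (1) | RGM with SC | RGM with SFS |
|---|---|---|---|---|
| 1/4 | 0 | 240 | 0 | 30 |
| 1/4 | 30 | 240 | 60 | 60 |
| 1/3 | 10 | 600 | 20 | 50 |
| 1/3 | 40 | 600 | 80 | 80 |
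| 5/12 | 50 | 2400 | 100 | 150 |

Every RGM entry equals its lower bound except the entry 150, for which the lower bound is 100. For $K=10^4$, reducing the transient by a factor of $e$ takes about 20,000 iterations in the bound of [1] and about 100.5 in (9).

## VII. Conclusion

In the RDGO problem, the optimal worst-case error is $2\kappa/\nu$ per poisoned node. Under the local attack constraint, a local filter attains this value at an accelerated rate, using similarity only between adjacent nodes. Two gaps remain: a factor of at most $3/2$ when $\kappa$ is unknown and $\epsilon>1/3$, and a factor of 3 when similarity is local and attacks can be placed anywhere. We do not claim that the number of communication rounds is optimal.

## Appendix

### A. Proof of Lemma 1 in Section III

The matrix $AA^T$ is positive semidefinite and doubly stochastic. It is irreducible because $(AA^T)_{ij}\ge a_{ij}a_{jj}$. By the Perron–Frobenius theorem, its eigenvalue 1 is simple. With $J=\mathbf 1\mathbf 1^T/p$ we have $(A-J)(A-J)^T=AA^T-J$, so $\sigma<1$.

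Double stochasticity preserves the mean $\bar v$. Therefore

$$
\Gamma(v^\tau)^2\le2\sum_j\|v_j^\tau-\bar v\|^2
\le2\sigma^{2\tau}\sum_j\|v_j^0-\bar v\|^2
=\frac{\sigma^{2\tau}}p\sum_{i,j}\|v_i^0-v_j^0\|^2
\le p\,\sigma^{2\tau}\Gamma(v^0)^2.\qquad\blacksquare
$$

### B. Proof of Lemma 2 in Section IV

The good members of $\mathcal N_j$ have total weight greater than $1/2$, and their vectors lie within $\kappa$ of $Y_j$. A good node therefore passes the test and outputs $Y_j$.

Suppose that an attacked node $j$ passes the test. Then $X_j$ is within $\kappa$ of the vector of some good member of $\mathcal N_j$, and hence within $2\kappa$ of $Y_j$.

Suppose that it fails. The good vectors in $\mathcal N_j$ are within $2\kappa$ of one another, so all their indices belong to $Q$. Every vector indexed by $Q$ is within $2\kappa$ of one of these good vectors, and hence within $3\kappa$ of $Y_j$. Let $\alpha>1/2$ be the good share of the weight of $Q$. Then

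$$
\|g_j-Y_j\|\le\alpha\kappa+3(1-\alpha)\kappa\le2\kappa .
$$

Summing over the $b$ attacked nodes gives (5). ∎

### C. Proof of Lemma 3 in Section IV

Fix $j$, restrict all indices to $\mathcal N_j$, and write $a_i=a_{ij}$ and $\delta=\delta_j$. Let $H$ be the convex hull of the good vectors. The function $\mathcal D(\cdot,H)$ is convex. Every point of $H$ is within $\kappa$ of every $Y_i$, so

$$
\|x-Y_i\|\le\mathcal D(x,H)+\kappa\qquad\forall x. \tag{11}
$$

The good indices have weight at least $1-\epsilon$. Thus $r_i\le\kappa$ for good $i$, which gives $U(\kappa)\le\epsilon$ and $R\le\kappa$. Any ball of weight at least $1-\epsilon>\delta$ contains a good vector. Thus $\mathcal D(X_i,H)\le r_i$ for every $i$.

Since $U\le\epsilon$ on $[R,\infty)$, we have $m(l)\ge l-R$ wherever $m$ is defined. Put $\hat m_i=m(\min\{r_i,\kappa\})$. Exchanging the sum and the integral gives

$$
\sum_ia_i\hat m_i=\int_R^{\min\{\kappa,\,\max_ir_i\}}\frac{\epsilon}{U(l)}\,U(l)\,dl\le\epsilon(\kappa-R). \tag{12}
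$$

*Good indices.* Vectors in the core do not move. For $i\notin Q$, the point $\operatorname{avg}_j(P_i)$ is within $r_i$ of $X_i$, so $X_i$ moves by at most $\theta_ir_i\le m(r_i)$. Hence

$$
\|X_i'-Y_i\|\le\hat m_i\qquad\text{for good }i. \tag{13}
$$

*Attacked indices.* We claim that

$$
\mathcal D(X_i',H)\le2R,
\qquad\text{and}\qquad
\mathcal D(X_i',H)\le R+\hat m_i\ \text{ if }\epsilon\le1/3. \tag{14}
$$

For $i\in Q$, both bounds follow from $\mathcal D(X_i,H)\le r_i\le R$.

Now let $i\notin Q$. Denote by $\beta$ the attacked weight in $Q$, and by $\phi$ the attacked share of the weight of $P_i$. Then $\phi\le\min\{1,\beta/(1-2\epsilon)\}$, and convexity gives $\mathcal D(\operatorname{avg}_j(P_i),H)\le\phi R$. This proves (14) if $\theta_i=1$.

If $\theta_i<1$, then $\theta_ir_i=m(r_i)$, and

$$
\mathcal D(X_i',H)\le r_i-m(r_i)+\theta_i\phi R\le r_i-(1-\phi)\,m(r_i). \tag{15}
$$

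The middle expression is at most $2R$, which proves the first bound. For the second, let $\epsilon\le1/3$ and distinguish two cases.

*Case 1: $r_i\le\kappa$.* Then (15) is at most $r_i\le R+m(r_i)=R+\hat m_i$.

*Case 2: $r_i>\kappa$.* For $\kappa\le l<r_i$, all indices counted by $U(l)$ are attacked and lie outside $Q$. Hence $0<U(l)\le\epsilon-\beta$, and

$$
m(r_i)\ge\frac{\epsilon}{\epsilon-\beta}\,(r_i-\kappa).
$$

Since $1-2\epsilon\ge\epsilon$, we also have $1-\phi\ge(\epsilon-\beta)/\epsilon$. So (15) is at most $\kappa\le R+m(\kappa)=R+\hat m_i$. This proves (14).

*Summation.* For $\epsilon\le1/3$, inequalities (11)–(14) and $\delta\le\epsilon$ give

$$
\sum_ia_i\|X_i'-Y_i\|\le\sum_ia_i\hat m_i+\delta(\kappa+R)\le\epsilon(\kappa-R)+\delta(\kappa+R)\le(\epsilon+\delta)\kappa .
$$

For any $\epsilon<1/2$, the first bound in (14) shows that the same sum is at most

$$
\epsilon(\kappa-R)+\delta(\kappa+2R)\le(\epsilon+\delta)\kappa+\delta R\le(\epsilon+2\delta)\kappa .
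$$

This proves (6). Summing (6) over $j$ gives the first part of (5), because $\sum_j\sum_ia_{ij}Y_i=\sum_iY_i$ and $\sum_j\delta_j=b$. Finally, $\sum_ia_{ij}Y_i$ is within $\kappa$ of $Y_j$, so $\|g_j-Y_j\|\le5\kappa/2$. ∎

### D. Proof of Lemma 4 in Section IV

Summing along a shortest path gives $\|Y_i-Y_h\|\le\kappa\,d(i,h)$. Every conflict therefore contains an attacked node, and at most $b$ good nodes are matched.

Let $T$ be the set of nodes that are attacked or matched. Then $|T|\le2b<p$, so unmatched nodes exist. No two unmatched nodes conflict, because the matching is maximal.

Fix $j$. Let $h$ be a node of $S\setminus T$ nearest to $j$, and put $D=d(j,h)$. Since $h$ is unmatched, $d(j,\pi(j))\le D$, and so $d(\pi(j),h)\le2D$. Since $h$ is good,

$$
\|g_j-Y_j\|\le\|X_{\pi(j)}-X_h\|+\|Y_h-Y_j\|\le3\kappa D=3\kappa\,d(j,S\setminus T).
$$

This is at most $3p\kappa$, and its sum over $j$ is at most $3\kappa\,\Phi(2b)$. ∎

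### E. Proof of Proposition 1 in Section V

The diameter bounds hold at $t=0$. Assume them at time $t$, and put $Y_i=\nabla f_i(y_i[t])$. For every pair covered by (4),

$$
\|Y_i-Y_h\|\le\kappa+L_1r\le\kappa':=(1+\omega)\kappa .
$$

By Lemma 2, 3, or 4, property (5) holds with $\kappa'$ in place of $\kappa$. Connectivity gives $\Gamma(Y)\le p\kappa'$, so $\Gamma(g)\le7p\kappa'\le14p\kappa$. Using $\kappa=pL_1r/\omega$ and $\eta L_1\ge1$, we obtain

$$
\Gamma(v^0)\le r+14p\eta\kappa\le\frac{15p^2\eta L_1}{\omega}\,r .
$$

Lemma 1 and (7) now give $\Gamma(v^\tau)\le r$. Steps 4 and 5 are convex combinations, so the diameter bounds hold at time $t+1$.

Averaging the updates over the nodes gives (8) with $e_t=\sum_jg_j-\nabla f(y_t)$. Each $y_j[t]$ is within $r$ of $y_t$. Therefore

$$
\|e_t\|\le\Big\|\sum_j(g_j-Y_j)\Big\|+\sum_j\|Y_j-\nabla f_j(y_t)\|\le C\kappa'+pL_1r=((1+\omega)C+\omega)\kappa.\qquad\blacksquare
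$$

### F. Proof of Proposition 2 in Section V

Dividing $f$ and the errors by $\nu$ and translating, we may assume that $\nu=1$, $L=K$, $x^*=0$, and $f(0)=0$. We may also assume $\Delta>0$, since the case $\Delta=0$ follows by taking a limit.

*Step 1: An inequality between consecutive iterates.* The function $h(x)=f(x)-\|x\|^2/2$ is convex and $(K-1)$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. Since $\rho/s=\sqrt K$,

$$
M:=\frac{\rho^2}{s\gamma}=K\,\frac{2+s}{2-s}\ge K .
$$

Thus $h$ is convex and $M$-smooth, and [22, Th. 2.1.5] gives

$$
h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\frac{\|\nabla h(x')-\nabla h(x)\|^2}{2M}.
$$

Define $\psi(x)=h(x)-\|\nabla h(x)\|^2/(2M)$ and $w(x)=x-\nabla h(x)/M$. The last inequality becomes

$$
\psi(x)-\psi(x')\le\langle\nabla h(x),\,w(x)-w(x')\rangle. \tag{16}
$$

Taking either point to be 0 gives

$$
0\le\psi(x)\le\langle\nabla h(x),w(x)\rangle. \tag{17}
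$$

Put $u_t=\nabla h(y_t)$ and $\zeta_{t+1}=\rho z_t-su_t$. Then $v_t=-u_t-e_t$, and (8) reads

$$
z_{t+1}=\zeta_{t+1}-se_t,\qquad y_{t+1}=\rho^2w(y_t)+\gamma(2z_{t+1}-se_t).
$$

For $t\ge1$, add $\rho^2$ times (16) at $(y_t,y_{t-1})$ to $1-\rho^2$ times the upper bound in (17) at $y_t$. This gives

$$
\psi(y_t)-\rho^2\psi(y_{t-1})\le\langle u_t,\,w(y_t)-\rho^2w(y_{t-1})\rangle
=\gamma\langle u_t,\,2z_t-se_{t-1}\rangle-\frac{\|u_t\|^2}{M}.
$$

Let $\Psi_t=s^2M\psi(y_t)\ge0$. Multiplying by $s^2M$ and using $sM\gamma=\rho^2$, we get

$$
\Psi_t\le\rho^2\Psi_{t-1}+\rho^2\langle su_t,\,2z_t-se_{t-1}\rangle-\|su_t\|^2. \tag{18}
$$

*Step 2: The potential.* Define

$$
D_t=\Delta+(\sqrt K+1)\rho^t\|x_0\|,\qquad
\ell_t=\frac{s\Delta}{D_t},\qquad
c_t=\frac{2}{\rho(2+\ell_t)} .
$$

Then $D_{t+1}=\rho D_t+s\Delta$. The sequence $\ell_t\in(0,s]$ is nondecreasing, so $c_t$ is nonincreasing. Since $\rho(2+s)\le2-s$,

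$$
1+\frac s2\le c_t\le\frac1\rho. \tag{19}
$$

We prove by induction that

$$
V_{t+1}:=\|\zeta_{t+1}\|^2+c_t\Psi_t\le\rho^2D_t^2\qquad\forall t\ge0. \tag{20}
$$

This suffices, because $\|z_0\|\le D_0$ and (20) gives $\|z_{t+1}\|\le\rho D_t+s\Delta=D_{t+1}$.

*Step 3: The base case.* By (17), $\Psi_0\le s^2M\langle u_0,x_0\rangle-\|su_0\|^2$. We also have

$$
0\le\langle u_0,x_0\rangle\le(K-1)\|x_0\|^2,\qquad c_0\ge1,\qquad c_0s^2M\le\frac{\rho(2+s)}{2-s}\le1 .
$$

Expanding $\|\zeta_1\|^2=\|\rho x_0-su_0\|^2$ therefore gives

$$
V_1\le\rho^2\|x_0\|^2+\langle u_0,x_0\rangle\le K\|x_0\|^2\le\rho^2D_0^2,
$$

where the last step uses $\rho(\sqrt K+1)=\sqrt K$.

*Step 4: The induction step.* Let $t\ge1$. Abbreviate

$$
z=z_t,\quad u=su_t,\quad e=se_{t-1},\quad\ell=\ell_t,\quad c=c_t,\quad q=e+\ell z .
$$

Then $2z-e=(2+\ell)z-q$ and $c\rho^2(2+\ell)=2\rho$. When (18) is inserted into $V_{t+1}=\|\rho z-u\|^2+c\Psi_t$, the terms in $\langle u,z\rangle$ cancel, leaving

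$$
V_{t+1}\le\rho^2\big(\|z\|^2+c\Psi_{t-1}\big)-c\rho^2\langle u,q\rangle-(c-1)\|u\|^2 .
$$

By (19) and $\ell\le s$, the last two terms sum to at most

$$
\rho\|u\|\|q\|-\frac s2\|u\|^2\le\frac{\rho^2\|q\|^2}{2s}\le\frac{\rho^2\|q\|^2}{\ell(1-\ell)} .
$$

Expanding both sides verifies the identity

$$
\|z\|^2+\frac{\|e+\ell z\|^2}{\ell(1-\ell)}=\frac{\|z+e\|^2}{1-\ell}+\frac{\|e\|^2}{\ell}.
$$

Since $z+e=\zeta_t$, $c\le c_{t-1}$, and $\Psi_{t-1}\ge0$, we conclude that

$$
V_{t+1}\le\rho^2\Big(\frac{V_t}{1-\ell}+\frac{\|e\|^2}{\ell}\Big).
$$

The induction hypothesis gives $V_t\le\rho^2D_{t-1}^2=(1-\ell)^2D_t^2$, and $\|e\|\le s\Delta=\ell D_t$. Hence $V_{t+1}\le\rho^2D_t^2$, which proves (20). ∎

### G. Proof of Theorem 1 in Section V

Put $\Delta=((1+\omega)C+\omega)\kappa$, so that $\xi=\Delta+\omega\kappa$. By Proposition 1, the means follow (8) with $\|e_t\|\le\Delta$, and

$$
\|z_j[t]-z_t\|\le r\le\frac{\omega\kappa}{L}. \tag{21}
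$$

Claim 1 follows from Proposition 2, (21), and $\nu\le L$.

For claim 2 we argue as in [1, Lemma 10]. Here $z_{t+1}=z_t-(\nabla f(z_t)+e_t)/L$, and smoothness gives

$$
f(z_{t+1})\le f(z_t)-\frac{\|\nabla f(z_t)\|^2}{2L}+\frac{\|e_t\|^2}{2L}.
$$

Applying the PL inequality and iterating, we obtain

$$
f(z_t)-f^*\le\Big(1-\frac\mu L\Big)^t(f(x_0)-f^*)+\frac{\Delta^2}{2\mu}.
$$

Smoothness gives $f(x_0)-f^*\le\frac L2\mathcal D(x_0,S^*)^2$. A smooth PL function satisfies $f(x)-f^*\ge\frac\mu2\mathcal D(x,S^*)^2$ for all $x$ [23]. Substituting these bounds and taking square roots yields

$$
\mathcal D(z_t,S^*)\le\sqrt{\frac L\mu}\Big(1-\frac\mu L\Big)^{t/2}\mathcal D(x_0,S^*)+\frac\Delta\mu .
$$

Adding (21) and using $\mu\le L$ proves (10). ∎

### H. Proof of Theorem 2 in Section V

Fix a unit vector $u$ and disjoint sets $B,B'$, and put $T=B\cup B'$. For numbers $\lambda_i\ge0$ that vanish outside $T$, define

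$$
f^0(x)=\frac{\nu}{2p}\|x\|^2,\qquad f_i^\pm(x)=f^0(x)\mp\kappa\lambda_i\langle u,x\rangle .
$$

Both families $(f_i^+)$ and $(f_i^-)$ satisfy Assumptions 4 and 5 with $\mu=\nu$. Their minimizers are $\pm\Lambda\kappa u/\nu$, where $\Lambda=\sum_i\lambda_i$. Within either family, the gradients of nodes $i$ and $h$ differ by $\kappa|\lambda_i-\lambda_h|$ in norm.

Consider two instances.

- The original functions are $(f_i^+)$, and the adversary replaces them by $f_i^-$ on $B$.
- The original functions are $(f_i^-)$, and the adversary replaces them by $f_i^+$ on $B'$.

In both, the nodes hold $f_i^-$ on $B$, $f_i^+$ on $B'$, and $f^0$ elsewhere. The outputs therefore have the same distribution. By the triangle inequality, the two expected errors sum to at least $2\Lambda\kappa/\nu$ at every time. So one of the instances has $E\ge\Lambda\kappa/\nu$.

For claim 1, take $\lambda_i=1$ on $T$. Then $\Lambda=2b$, and (4) holds for all pairs.

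For claim 3, choose $T$ attaining $\Phi(2b)$ and split it into two sets $B,B'$ of size at most $b$. Take $\lambda_i=d(i,S\setminus T)$. These numbers differ by at most 1 between adjacent nodes, and $\Lambda=\Phi(2b)$.

For claim 2, take $\lambda_i=1$ on $T$, and suppose that the nodes hold $f_i^+$ on $B'$ and $f^0$ elsewhere. This situation arises when all original functions equal $f^0$ and $B'$ is attacked. By hypothesis, $\mathbb E\|z_j[t]\|\to0$. It also arises when the original functions are $(f_i^+)$ and the adversary replaces them by $f^0$ on $B$. The algorithm is not given $\kappa$, so it behaves identically in this second instance. There the minimizer has norm $(\epsilon p+b)\kappa/\nu$, which proves the claim. ∎
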